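# A feasibility threshold for the augmented Lagrangian method on cardinality-constrained problems with Gaussian equations

Claude

*Autonomous unpublished manuscript*

**Abstract**
The convergence theory of the safeguarded augmented Lagrangian method for the continuous reformulation of a cardinality constraint concerns feasible limit points. We ask when feasibility is automatic. Consider $p\le n/2$ Gaussian equations in $n$ unknowns with a solution supported in a given set of $s=o(n)$ indices, and let $p^*=(3n/4)^{3/5}(s\log(n/s))^{2/5}$. The following holds with probability tending to one. If $p\ge(1+\varepsilon)p^*$, then every limit point in an explicit large ball is feasible, for any objective and starting point. The ball cannot be omitted, but it is unnecessary for the variant that keeps the linear constraints on the auxiliary variable in the subproblems. If $s\le n^{1/7}$ and $s^2\log n\ll p\le(1-\varepsilon)p^*$, then, for suitable right-hand sides, both methods have runs consisting of exact local minimizers whose limit points are all infeasible. Hence the exponent and the constant are sharp for these $s$. Finally, for the variant, a rescaling of the orthogonality constraint reduces the sufficient number of equations to $O(s\log(n/s))$.

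**Keywords** Cardinality constraints · Augmented Lagrangian method · Infeasible stationary points · Phase transition · Sparse recovery

## 1 Introduction

We study cardinality-constrained problems with linear equations,

$$\min_x f(x)\quad\text{s.t.}\quad Ax=b,\quad \|x\|_0\le s, \tag{1.1}$$

where $f\in C^1(\mathbb R^n,\mathbb R)$, $A\in\mathbb R^{p\times n}$, and $1\le s,p\le n/2$. The problem is assumed to be feasible, so $b=Ax^*$ for some $x^*$ that vanishes outside a set $S$ of $s$ indices.

Burdakov, Kanzow and Schwartz [5] replaced the cardinality constraint by smooth constraints involving an auxiliary variable. In the form used by Kanzow, Raharja and Schwartz [13], this gives

$$\min_{x,y} f(x)\quad\text{s.t.}\quad Ax=b,\quad x\circ y=0,\quad y\in Y:=\{y\mid y\le e,\ e^Ty\ge n-s\}. \tag{1.2}$$

For the safeguarded augmented Lagrangian method, it is shown in [13, Theorem 6.3] that *feasible* limit points are CC-AM-stationary under a Łojasiewicz-type condition. Other stationarity properties of this and related methods are studied in [4, 12, 14, 15]. For an arbitrary limit point, [13, Theorem 6.2] gives only stationarity of the constraint violation. Since the feasibility problem is NP-complete, a general guarantee is out of reach. This leaves open what happens for typical data: how many random equations are needed before the constraint violation loses its infeasible stationary points?

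We answer this question for Gaussian matrices. The critical number is

$$p^*:=\Big(\frac{3n}{4}\Big)^{3/5}\Big(s\log\frac ns\Big)^{2/5}. \tag{1.3}$$

For $s=o(n)$ and $p\ge(1+\varepsilon)p^*$, with high probability there is no infeasible stationary point with $\|x\|\le\sqrt s\,(n/s)^{1/11}$. There is none at all if the constraint $y\in Y$ is kept in the subproblems. For $s\le n^{1/7}$ and $s^2\log n\ll p\le(1-\varepsilon)p^*$, suitable right-hand sides produce infeasible local minimizers that can hold the method forever. The exponent $3/5$ is caused by the way the orthogonality constraint is written. If this constraint is multiplied by a suitable positive function of $y$, and $y\in Y$ is kept in the subproblems, then $O(s\log(n/s))$ equations suffice. This is the order known from $\ell_1$-minimization [10].

We are not aware of earlier results of this kind for (1.2). The closest ones come from compressed sensing. Hesse, Luke and Neumann [11] prove global convergence of alternating projections under restricted isometry assumptions. Carlsson, Gerosa and Olsson [7] give conditions that exclude spurious local minimizers for a nonsmooth envelope of the cardinality constraint. Cartis and Thompson [8] exclude wrong fixed points of iterative hard thresholding by comparing wrongly selected with wrongly omitted indices, and obtain one-sided bounds on a phase transition. We borrow this comparison. The new difficulty is that stationary points of the constraint violation of (1.2) are generally dense and have fractional $y$, so there is no selected support. The fractional components are what produce the exponent $3/5$.

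Section 2 describes the method and the stationarity conditions. Sections 3 and 4 give deterministic conditions for the absence and the presence of infeasible stationary points. In Sect. 5 we show that they match for Gaussian matrices. Section 6 treats the rescaled constraint, and Sect. 7 contains some final remarks.

*Notation:* $e$ is the all-ones vector, $\circ$ is the componentwise product, and $\|\cdot\|$ is the Euclidean or spectral norm. The vector $v_J$ agrees with $v$ on $J$ and vanishes elsewhere. We write $E_{JK}$ for a submatrix and $A_K$ for a set of columns. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

## 2 Preliminaries

The constraint violation of (1.2), called $\pi_{0,1}$ in [13], is

$$\pi(x,y):=\tfrac12\|Ax-b\|^2+\tfrac12\rho(x,y)^2,$$

where

$$\rho(x,y):=\big(\|x\circ y\|^2+(n-s-e^Ty)_+^2+\|(y-e)_+\|^2\big)^{1/2}.$$

For $D\in\{\mathbb R^n,Y\}$, we denote the following method by ALM($D$). Iteration $k$ uses a penalty parameter $\alpha_k$ and multiplier estimates from a fixed bounded set. The augmented Lagrangian is $L_k=f+\alpha_k\pi_k$, where $\pi_k$ arises from $\pi$ by adding to each constraint function its multiplier estimate divided by $\alpha_k$. The iterate is any $(x^k,y^k)\in\mathbb R^n\times D$ with

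$$\operatorname{dist}\big(-\nabla L_k(x^k,y^k),\ \mathcal N_{\mathbb R^n\times D}(x^k,y^k)\big)\le\epsilon_k, \tag{2.1}$$

where $\mathcal N$ is the normal cone and $\epsilon_k\to0$. The penalty parameter is kept if a residual dominating the violation of each constraint has decreased by a fixed factor. Otherwise it is increased by a fixed factor.

ALM($\mathbb R^n$) is Algorithm 6.1 of [13]. In ALM($Y$), the constraints defining $Y$ are not penalized but are lower-level constraints in the sense of [1].

**Definition 2.1** A point $(x,y)\in\mathbb R^n\times D$ is *$D$-stationary* if $-\nabla\pi(x,y)\in\mathcal N_{\mathbb R^n\times D}(x,y)$. A nonempty compact set $U\subseteq\mathbb R^n\times D$ is a *$D$-trap* if $\min_U\pi>0$ and all minimizers of $\pi$ over $U$ lie in the interior of $U$ relative to $\mathbb R^n\times D$.

In particular, a $D$-trap contains an infeasible $D$-stationary point.

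**Proposition 2.2**

(a) *Every limit point of ALM($D$) is $D$-stationary.*

(b) *Let $U$ be a $D$-trap. For every $f$ and all sufficiently large $\alpha_1$, ALM($D$) has a run whose iterates lie in $U$ and are local minimizers of their subproblems. All limit points of this run are infeasible.*

*Proof* Part (a) is standard, cf. [1] and [13, Theorem 6.2]. If $\{\alpha_k\}$ is bounded, the residual tends to zero, so limit points are feasible and minimize $\pi$. Otherwise, divide (2.1) by $\alpha_k$ and pass to the limit.

For (b), note that $L_k/\alpha_k=\pi+O(1/\alpha_1)$ uniformly on $U$ and in $k$. The minimum of $\pi$ over the relative boundary of $U$ exceeds $\min_U\pi$. For large $\alpha_1$, every minimizer of $L_k$ over $U$ is therefore a relative interior point, and we take one as the iterate. □

The function $\pi(x,\cdot)$ is convex and coercive. Its minimizers have the following structure.

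**Lemma 2.3** *Let $y$ minimize $\pi(x,\cdot)$ over $D$, as is the case at every $D$-stationary point. Then there is a $c\ge0$ such that, for all $i$,*

$$x_i^2y_i\le c,\quad\text{with equality if } y_i<1. \tag{2.2}$$

*If $c>0$, then $y>0$ and $e^Ty\le n-s$. For $D=\mathbb R^n$, we have*

$$c=(n-s-e^Ty)_+=x_i^2y_i+(y_i-1)_+\quad\text{for all }i. \tag{2.3}$$

*If $(x,y)$ is $D$-stationary and infeasible, then $c>0$.*

*Proof* For $D=\mathbb R^n$, (2.3) is the equation $\nabla_y\pi=0$. For $D=Y$, let $c$ be a KKT multiplier of $e^Ty\ge n-s$. In both cases, (2.2) and the statement about $c>0$ follow.

If $c=0$, then $x\circ y=0$ and $y\in Y$. The equation $\nabla_x\pi=0$ then reads $A^TA(x-x^*)=0$, so $Ax=b$. □

To describe stationarity in $x$, define

$$\kappa:=n/p\ge2,\qquad M:=(I+A^TA)^{-1}A^TA,\qquad E:=\kappa M-I.$$

**Lemma 2.4** *Suppose that $A^T(Ax-b)+w=0$, and put $z:=x-w$ and $q:=z+\kappa w$. Then*

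$$q=x^*+E(x^*-z). \tag{2.4}$$

*Proof* Substituting $x=z+w$ gives $(I+A^TA)w=A^TA(x^*-z)$. Hence $\kappa w=(I+E)(x^*-z)$. □

The equation $\nabla_x\pi=0$ corresponds to $w=x\circ y\circ y$. In this case,

$$q_i=\big(1+(\kappa-1)y_i^2\big)x_i,\qquad |z_i|\le\frac{|1-y_i^2|}{1+y_i^2}\,|q_i|\le\min\{1,2|1-y_i|\}\,|q_i|. \tag{2.5}$$

We measure $E$ by the two quantities

$$\delta_m:=\max_{|J|\le m}\|E_{JJ}\|,\qquad \theta:=\max\{\|E_{KS}\| \mid K\cap S=\emptyset,\ |K|=s\}.$$

Clearly $\|E_{JK}\|\le\delta_{|J|+|K|}$, and so $\theta\le\delta_{2s}$. Since $Av=0$ implies $Ev=-v$, the matrix $A_J$ is injective whenever $\|E_{JJ}\|<1$.

Finally, the function $\varphi(r):=r^{-1/2}+(\kappa-1)r^{3/2}$ attains its minimum over $r>0$ at $\lambda:=(3(\kappa-1))^{-1/2}<1$. The critical value of $\theta$ will be

$$\theta_{\rm crit}:=\frac{\varphi(\lambda)}{\kappa}=\frac{4}{3\kappa\sqrt\lambda}. \tag{2.6}$$

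## 3 A condition excluding infeasible stationary points

We state the main estimate for a general vector $w$, since it is needed again in Sect. 6.

**Theorem 3.1** *Let $x,w,z,q$ be as in Lemma 2.4, and let $y>0$ satisfy $e^Ty\le n-s$. Let $m_0\ge s$ be an integer with $\sum_i(1-y_i)_+\le m_0$ and $\delta:=\delta_{2m_0}\le1/8$. Suppose that there are $C_1,C_2>0$ such that, for all $i$,*

(i) $|z_i|\le a_i|q_i|$, *where* $a_i:=\min\{1,2|1-y_i|\}$,

(ii) $|q_i|\ge C_1$ *whenever* $y_i<1$,

(iii) $\kappa^2w_i^2\le C_2^2\min\{1,y_i\}$.

*Then $\theta\ge(1-6\delta)C_1/C_2$.*

*Proof* Let $T$ be the complement of $S$, and put

$$N:=\{i\in T\mid y_i<1\},\qquad \beta:=\sum_{i\in N}(1-y_i),\qquad \sigma:=\sum_{i\in S}y_i>0.$$

Since $|T|=n-s$, the inequality $e^Ty\le n-s$ says that $\sigma+\sum_{i\in T}(y_i-1)_+\le\beta$. Consequently,

$$\sigma\le\beta\le|N|\qquad\text{and}\qquad\sum_{i\in T}a_i\le4\beta. \tag{3.1}$$

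Let $m:=\max\{s,\lceil\beta\rceil\}$, so that $m\le\min\{m_0,|T|\}$. Define

$$Q:=\max\{\|q_K\|\mid K\subseteq T,\ |K|=m\}.$$

We first bound the contribution of the dense vector $z_T$ by a convex decomposition into sparse vectors, a device familiar from [6]. By (3.1), the vector $a_T/4$ has entries in $[0,1]$ and sum at most $m$. It is thus a convex combination $\sum_K\omega_Ke_K$ over sets $K\subseteq T$ with $|K|\le m$. By (i), we can write $z=a\circ v$ with $|v_i|\le|q_i|$. Then $z_T=4\sum_K\omega_Kv_K$ and $\|v_K\|\le Q$. This yields

$$\|(Ez_T)_J\|\le4\delta Q\qquad\text{whenever }|J|\le m. \tag{3.2}$$

The vector $u:=x^*-z_S$ is supported in $S$, and (2.4) splits into

$$q_T=(Eu-Ez_T)_T,\qquad \kappa w_S=u+(Eu-Ez_T)_S. \tag{3.3}$$

Let $K\subseteq T$ with $|K|=m$. Then $\|(Eu)_K\|\le\delta\|u\|$. Averaging over the $s$-element subsets of $K$ also gives $\|(Eu)_K\|^2\le\frac ms\theta^2\|u\|^2$. Hence (3.2) and the first equation in (3.3) imply

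$$(1-4\delta)Q\le\min\big\{\delta,\ \theta\sqrt{m/s}\big\}\,\|u\|.$$

In particular, $Q\le\|u\|/4$. The second equation in (3.3) now gives

$$\kappa\|w_S\|\ge(1-\delta)\|u\|-4\delta Q\ge(1-2\delta)\|u\|.$$

By (iii), we have $\kappa^2\|w_S\|^2\le C_2^2\min\{s,\sigma\}$. Together, these estimates show that

$$(1-6\delta)Q\le\theta\,C_2\sqrt{m\min\{1,\sigma/s\}}. \tag{3.4}$$

On the other hand, (ii) gives $Q^2\ge C_1^2\min\{m,|N|\}$. If $|N|<m$, then (3.1) forces $m=s$ and $|N|\ge\sigma=m\sigma/s$. In either case, $Q^2\ge C_1^2\,m\min\{1,\sigma/s\}>0$. Comparison with (3.4) proves the assertion. □

**Corollary 3.2** *Let $(x,y)$ be an infeasible $D$-stationary point. Suppose that $y\le\bar ye$ for some $\bar y\ge1$, and that $\sum_i(1-y_i)_+\le m_0$ for an integer $m_0\ge s$ with $\delta_{2m_0}\le1/8$. Then*

$$\theta\ge(1-6\delta_{2m_0})\,\bar y^{-3/2}\,\theta_{\rm crit}.$$

*Proof* Lemma 2.3 gives $c>0$, $y>0$ and $e^Ty\le n-s$. We apply Theorem 3.1 with $w=x\circ y\circ y$. Condition (i) is (2.5). If $y_i<1$, then $|x_i|=\sqrt{c/y_i}$, and so

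$$|q_i|=\sqrt c\,\varphi(y_i)\ge\sqrt c\,\kappa\theta_{\rm crit}=:C_1.$$

Finally, $w_i^2=x_i^2y_i^4\le cy_i^3\le c\bar y^3\min\{1,y_i\}$. Thus (iii) holds with $C_2:=\kappa\sqrt c\,\bar y^{3/2}$. □

For $D=Y$, we may take $m_0=s$ and $\bar y=1$. For $D=\mathbb R^n$, suitable values come from the next result.

**Lemma 3.3** *Let $(x,y)$ be an infeasible $\mathbb R^n$-stationary point and $\rho:=\rho(x,y)$. Then*

$$\rho\le\|x\|,\qquad\sum_i(1-y_i)_+\le s+\sqrt{n+1}\,\rho,\qquad \max_iy_i\le1+\frac{\rho^2+\sqrt n\,\rho}{n-s}.$$

*Proof* Since $y$ minimizes $\rho(x,\cdot)$, we have $\rho\le\rho(x,e)=\|x\|$. From $e^Ty=n-s-c$, we obtain $\sum_i(1-y_i)_+=s+c+\sum_i(y_i-1)_+$. The Cauchy–Schwarz inequality gives the second bound. Multiplying (2.3) by $y_i$ and summing yields

$$c(n-s)=\rho^2+\sum_i(y_i-1)_+\le\rho^2+\sqrt n\,\rho.$$

The third bound follows because $y_i\le1+c$. □

## 4 A condition producing traps

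We construct traps from sets that one round of alternating minimization maps into their interior.

**Lemma 4.1** *Let $\Omega\subseteq D$ be nonempty and compact. Suppose that, for every $y\in\Omega$,*

(i) *$A^TA+\operatorname{diag}(y)^2$ is positive definite, so that $\pi(\cdot,y)$ has a unique minimizer $x(y)$,*

(ii) $\pi(x(y),y)>0$,

(iii) *all minimizers of $\pi(x(y),\cdot)$ over $D$ lie in the interior of $\Omega$ relative to $D$.*

*Then $U:=\{(x,y)\mid y\in\Omega,\ \|x-x(y)\|\le1/2\}$ is a $D$-trap.*

*Proof* The map $x(\cdot)$ is continuous, so $U$ is compact. Let $(x,y)$ minimize $\pi$ over $U$. Then $x=x(y)$ and $\pi(x,y)>0$. If $y'$ minimizes $\pi(x,\cdot)$ over $D$, then $y'\in\Omega$, and

$$\pi(x,y)\le\pi(x(y'),y')\le\pi(x,y').$$

Thus $y$ is itself such a minimizer. By (iii), $(x,y)$ is a relative interior point of $U$. □

The next theorem is a converse to Corollary 3.2 with the same critical value.

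**Theorem 4.2** *Consider a sequence of instances with $n\to\infty$ and $x^*=t\xi$, where $t>0$, $\xi_i=\pm1$ on $S$, and $\xi_i=0$ elsewhere. Let $K$ be a set of $s$ indices outside $S$, and put*

$$g:=E\xi,\qquad\mu:=\min_{i\in K}|g_i|,\qquad\nu:=\max_{i,j}|E_{ij}|.$$

*Assume that*

$$s\nu\to0,\qquad \nu+\|g_K\|_\infty=O(\mu),\qquad s^2/\kappa\to0,\qquad\liminf\mu/\theta_{\rm crit}>1. \tag{4.1}$$

*Then, for all large $n$, there is a $Y$-trap for every $t>0$, and there is an $\mathbb R^n$-trap contained in $\{\|x\|\le1\}$ for every $t\in(0,p^{-1/2}]$.*

*Proof* Put $\beta:=s\lambda+3/\kappa$, which tends to zero, and define

$$\Omega:=\Big\{y\in D\ \Big|\ |y_i|\le\lambda\ \ (i\in K),\quad\sum_{j\notin K}|1-y_j|\le\beta\Big\}.$$

This set is compact and contains $e-e_K$. We verify the assumptions of Lemma 4.1. All asymptotic estimates are uniform in $y\in\Omega$ and in $t$.

For large $n$, we have $\|E_{KK}\|\le s\nu<1$, so $A_K$ is injective. Moreover, $y_j\ne0$ for $j\notin K$. This proves (i).

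Let $x=x(y)$, and let $z,q$ correspond to $w=x\circ y\circ y$. By (2.4) and (2.5),

$$\|q-t\xi-tg\|_\infty\le\nu\|z\|_1\le s\nu\|q_K\|_\infty+2\beta\nu\|q\|_\infty. \tag{4.2}$$

Since $\|g\|_\infty\le s\nu\to0$, this gives $\|q-t\xi\|_\infty=o(t)$. The last term in (4.2) is therefore $o(t\mu)$. Restricting (4.2) to $K$ first yields $\|q_K\|_\infty=O(t\mu)$, and then $\|q_K-tg_K\|_\infty=o(t\mu)$.

We now pass from $q$ to $x$ using (2.5). Since $1+(\kappa-1)\lambda^2=4/3$, we obtain

$$|x_i|\ge(1-o(1))\tfrac34t\mu\quad(i\in K),\qquad |x_j|\le(1+o(1))\frac t\kappa\quad(j\notin K). \tag{4.3}$$

Also, $x_jy_j\neq0$ for $j\in S$, which proves (ii).

Put $\bar c:=\max_{j\notin K}x_j^2$. By (2.6), (4.3) and the last condition in (4.1), for large $n$ we have

$$x_i^2\lambda\ge(1-o(1))\Big(\frac{\mu}{\theta_{\rm crit}}\Big)^2\frac{t^2}{\kappa^2}>\bar c\qquad(i\in K). \tag{4.4}$$

Let $y'$ minimize $\pi(x,\cdot)$ over $D$, and let $c$ be given by Lemma 2.3. We claim that $c\le\bar c$. Otherwise, (2.2) would give $y'_j\ge1$ for all $j\notin K$. Together with $y'>0$, this would imply $e^Ty'>n-s$, contradicting Lemma 2.3.

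For $i\in K$, it now follows from (2.2) and (4.4) that $y'_i<\lambda<1$. Hence $y'_i=c/x_i^2\in[0,\lambda)$. Furthermore,

$$\sum_{j\notin K}|1-y'_j|=\sum_{i\in K}y'_i+(n-s-e^Ty')+2\sum_{j\notin K}(y'_j-1)_+.$$

If $D=Y$, the right-hand side is at most $s\lambda<\beta$. If $D=\mathbb R^n$ and $t^2\le1/p$, then (2.3) and (4.3) bound it by

$$s\lambda+2n\bar c\le s\lambda+\frac{2+o(1)}{\kappa}<\beta.$$

Thus $y'$ satisfies the inequalities defining $\Omega$ strictly, and (iii) holds.

It remains to locate the trap when $t^2\le1/p$. We have $\mu\le s\nu\to0$, and $s\le p$ because $A_K$ is injective. Therefore

$$\|x(y)\|^2=O(st^2\mu^2)+O(nt^2/\kappa^2)\to0,$$

so the trap lies in $\{\|x\|\le1\}$. □

Penalizing the constraints that define $Y$ creates a second kind of trap at large scales.

**Proposition 4.3** *Let $b=tAv$, where the support $K$ of $v$ has more than $s$ elements and $A_K$ is injective. Then there is an $\mathbb R^n$-trap for all sufficiently large $t$.*

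*Proof* Let $\Omega$ be defined by $|y_i|\le1/t$ for $i\in K$ and $1/2\le y_j\le n+2$ for $j\notin K$. The matrices $H:=A^TA+\operatorname{diag}(y)^2$ are positive definite, uniformly in $y\in\Omega$ and $t$. Since $H(x(y)-tv)=-t\,v\circ y\circ y$, we have $x:=x(y)=tv+O(1/t)$ as $t\to\infty$.

Let $y'$ minimize $\pi(x,\cdot)$, with $c$ as in (2.3). Lemma 2.3 gives $c\le n$ and $y'\le(1+c)e$. By (2.2), it follows that $y'_i=c/x_i^2=O(t^{-2})$ for $i\in K$. Hence

$$c\ge n-s-e^Ty'\ge1-o(1)-(n-1)c.$$

For large $t$, we obtain $c\ge1/(2n)>x_j^2$ for all $j\notin K$. By (2.2), these indices satisfy $1\le y'_j\le n+1$. So $y'$ is an interior point of $\Omega$. Finally, $\pi(x,y)\ge\pi(x,y')\ge c^2/2>0$, and Lemma 4.1 applies. □

## 5 Application to Gaussian equations

In this section, $A$ has independent standard normal entries. The numbers $s,p$, the set $S$, and the sign vector $\xi$ on $S$ may depend on $n$, but not on $A$. Put

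$$\Lambda:=\log(n/s),\qquad\theta_G:=\sqrt{2s\Lambda/p}.$$

We use four standard facts.

- The smallest singular value of $A$ is at least $\sqrt n-\sqrt p-r$ with probability at least $1-\exp(-r^2/2)$ [10, Theorem 9.26].
- If $\Pi$ projects onto a uniformly distributed $p$-dimensional subspace and $\|v\|=1$, then $\mathbb P(|\kappa v^T\Pi v-1|\ge r)\le2\exp(-pr^2/12)$ for $0<r<1$. This follows from [9, Lemma 2.2].
- If $\zeta$ is uniform on the unit sphere of $\mathbb R^d$ and $\|v\|=1$, then $\mathbb P(v^T\zeta\ge r)\le\exp(-dr^2/2)$ for $r\ge0$ [2, Lemma 2.2].
- For $0<\eta<1/2$, this sphere has an $\eta$-net of at most $(3/\eta)^d$ points, and a $1/4$-net of at most $9^d$ points. Maximizing the absolute value of a bilinear or symmetric quadratic form over $\eta$-nets gives at least $1-2\eta$ times its norm.

**Lemma 5.1** *Fix $\eta\in(0,1/2)$. The following statements hold w.h.p.*

(a) *If $m\le n$ and $48m\log(3n/m)<p$, then $\delta_m\le17\sqrt{m\log(3n/m)/p}$.*

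(b) *If $s\log(3n/s)=o(p)$, then $\theta\le(1+\eta)\theta_G$.*

(c) *Suppose, in addition to the assumption in (b), that $p=o(n)$ and $s\le\sqrt n$. Then $g=E\xi$ satisfies $|g_i|\le3\theta_G$ for all $i\notin S$, and $|g_i|\ge(1-\eta)\theta_G$ for at least $s$ indices $i\notin S$.*

*Proof* The law of $M$ is invariant under orthogonal conjugation, and $0\preceq M\preceq I$. Let $\Pi$ project onto the row space of $A$. The smallest singular value of $A$ is at least $\sqrt n/4$ w.h.p., and then $\|M-\Pi\|\le16/n$.

(a) We use the net argument of [3]. Taking a $1/4$-net for each support of size $m$ gives at most $9^m\binom nm\le\exp(3m\log(3n/m))$ vectors. Let $r^2:=48m\log(3n/m)/p$. Except with probability $2\exp(-m\log(3n/m))\to0$, all these vectors satisfy $|\kappa v^T\Pi v-1|<r$. Hence $\delta_m\le2r+16/p$, which implies (a).

(b) Fix unit vectors $u$ and $v$ supported in $S$ and outside $S$, respectively. Let $h$ be the component of $Mu$ orthogonal to $u$. Then $v^TEu=\kappa v^Th$. Conditionally on its length, $h$ is uniform on a sphere in $u^\perp$. If $\delta_s\le\eta$, then

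$$\|h\|^2\le\|Mu\|^2\le u^TMu\le(1+\eta)/\kappa.$$

The bound for spherical caps therefore gives

$$\mathbb P\big(|v^TEu|\ge(1+\eta)\theta_G,\ \delta_s\le\eta\big)\le2\exp\big(-(1+\eta)(1-\tfrac1n)s\Lambda\big).$$

Let $u$ and $v$ range over $\eta$-nets for $S$ and for all $s$-element sets outside $S$. There are at most $\binom ns(3/\eta)^{2s}\le\exp(s\Lambda+O(s))$ such pairs. Our assumption implies $\Lambda\to\infty$, and $\delta_s\le\eta$ w.h.p. by (a). Thus $\theta\le(1+\eta)\theta_G/(1-2\eta)$ w.h.p. Since $\eta$ is arbitrary, (b) follows.

(c) Let $T$ be the complement of $S$. The law of $g_T=\kappa(M\xi)_T$ is invariant under rotations of $\mathbb R^T$. By (a) and $\|M-\Pi\|\le16/n$, we have w.h.p.

$$\|\kappa M\xi\|^2=(1+o(1))\kappa s,\qquad\|(\kappa M\xi)_S\|^2\le4s.$$

Since $\kappa\to\infty$, it follows that $\|g_T\|^2=(1+o(1))ns/p$. Hence $g_T$ has the law of $\chi_n\sqrt{s/p}\,\gamma$, where $\gamma$ is standard normal in $\mathbb R^T$ and the scalar $\chi_n$ tends to one in probability.

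We have $\|\gamma\|_\infty\le2\sqrt{\log n}\le2\sqrt{2\Lambda}$ w.h.p., which gives the upper bound. For large $n$,

$$\mathbb P\big(|\gamma_i|\ge(1-\eta/2)\sqrt{2\Lambda}\big)\ge(s/n)^{1-\eta/2}.$$

The number of such indices is binomial with mean at least $\frac s2(n/s)^{\eta/2}$. By Chebyshev's inequality, it is at least $s$ w.h.p. □

We can now prove our main result.

**Theorem 5.2** *Let $s=o(n)$, fix $\varepsilon\in(0,1)$, and put $R:=\sqrt s\,(n/s)^{1/11}$. Let $p^*$ be given by (1.3).*

(a) *Suppose that $(1+\varepsilon)p^*\le p\le n/2$. Then w.h.p. the following holds simultaneously for all $x^*$ supported in $S$. Every $Y$-stationary point is feasible, and so is every $\mathbb R^n$-stationary point with $\|x\|\le R$ or $\rho(x,y)\le R$. At all these points, $x=x^*$.*

(b) *Suppose that $s\le n^{1/7}$, $s^2\log n=o(p)$, and $p\le(1-\varepsilon)p^*$. Then w.h.p. the instance with $x^*=t\xi$ has a $Y$-trap for every $t>0$, and an $\mathbb R^n$-trap contained in $\{\|x\|\le1\}$ for every $t\in(0,p^{-1/2}]$.*

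*Proof* By (2.6), we have $\theta_{\rm crit}^4=\frac{256}{27}\kappa^{-3}(1-1/\kappa)$. Consequently,

$$\Big(\frac{\theta_{\rm crit}}{\theta_G}\Big)^4=\Big(\frac p{p^*}\Big)^5\Big(1-\frac pn\Big). \tag{5.1}$$

(a) The right-hand side of (5.1) is increasing for $p\le n/2$, and $p^*=o(n)$. Thus $\theta_{\rm crit}\ge(1+\varepsilon)\theta_G$ for large $n$. Define

$$m_0:=\lceil s+\sqrt{n+1}\,R\rceil,\qquad\bar y:=1+\frac{R^2+\sqrt n\,R}{n-s}.$$

Then $\bar y\to1$ and $m_0=O(s(n/s)^{13/22})$. Since $13/22<3/5$, we have $m_0\log(3n/m_0)=o(p)$. By Lemma 5.1, w.h.p. $\delta_{2m_0}=o(1)$ and $\theta\le(1+\varepsilon/3)\theta_G$. This event does not depend on $x^*$.

Suppose that one of the stationary points in (a) is infeasible. Then $y\le\bar ye$ and $\sum_i(1-y_i)_+\le m_0$, either because $y\in Y$ or by Lemma 3.3. Corollary 3.2 gives $\theta\ge(1-o(1))(1+\varepsilon)\theta_G$, a contradiction.

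At a feasible point, $x-x^*$ lies in the kernel of $A$ and has at most $2s$ nonzero entries. Since $\delta_{2s}<1$, we conclude that $x=x^*$.

(b) Now (5.1) gives $\theta_{\rm crit}\le(1-\varepsilon)\theta_G$. By Lemma 5.1(c), w.h.p. there is a set $K$ of $s$ indices outside $S$ with

$$(1-\varepsilon/3)\theta_G\le\mu\le\|g_K\|_\infty\le3\theta_G.$$

By Lemma 5.1(a), w.h.p. $\nu\le\delta_2=O(\sqrt{\log n/p})$. Hence $s\nu\to0$ and $\nu=O(\mu)$. Finally,

$$s^2/\kappa\le s^2p^*/n=O\big(n^{-2/35}(\log n)^{2/5}\big)\to0.$$

So (4.1) holds with nonrandom bounds on events of probability tending to one, and Theorem 4.2 applies. □

**Corollary 5.3** *Under the assumptions of Theorem 5.2(a), the following holds w.h.p. for all $x^*$ supported in $S$, all objectives $f$, and all runs.*

(a) *Every limit point $(\hat x,\hat y)$ of ALM($Y$) is feasible and satisfies $\hat x=x^*$.*

(b) *The same is true for every limit point of ALM($\mathbb R^n$) with $\|\hat x\|\le R$.*

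(c) *There is an $r(A)>0$ such that the restriction on $\hat x$ in (b) can be dropped if $\|b\|\le r(A)$.*

*For the instances of Theorem 5.2(b), w.h.p. the respective method has, for every $f$, a bounded run of exact local minimizers whose limit points are all infeasible.*

*Proof* Everything except (c) follows from Proposition 2.2. For (c), we use Stewart's theorem [16]: if $B$ has full column rank, then $(B^T\Delta B)^{-1}B^T\Delta$ is bounded over all positive definite diagonal matrices $\Delta$.

At an infeasible stationary point, $y>0$ and $x$ minimizes $\|Ax-b\|^2+\|y\circ x\|^2$. Taking $B=\binom AI$ gives $\|x\|\le C(A)\|b\|$. Hence $r(A):=R/C(A)$ is suitable. □

**Remark 5.4** Some restriction of scale is necessary for ALM($\mathbb R^n$) whenever $s<p\le n/2$. Choose a set $K$ of $p$ indices outside $S$. Almost surely, $A_K$ is invertible and $A_K^{-1}A\xi$ has no zero entry. Proposition 4.3 then gives a trap for $x^*=t\xi$ and all large $t$.

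**Remark 5.5** The fractional values of $y$ are essential for Theorem 5.2(a). Let $s\le n^{1/7}$ and $s^2\log n=o(p)$, and suppose that $p\le(1-\varepsilon)(2n^2s\Lambda)^{1/3}$. Choose $K$ as in the proof of Theorem 5.2(b), so that $\liminf\kappa\mu>1$. For $y=e-e_K$ and $x=x(y)$, estimate (4.2) with $\beta=0$ gives

$$\min_{i\in K}|x_i|\ge(1-o(1))t\mu>(1+o(1))\,t/\kappa\ge\max_{j\notin K}|x_j|.$$

Hence this infeasible point cannot be improved by changing $x$ alone, or by changing $y$ alone within $Y\cap\{0,1\}^n$. Such points therefore persist w.h.p. up to an unbounded multiple of $p^*$.

## 6 Application to a rescaled reformulation

The small value of $\theta_{\rm crit}$ comes from the ratio $\varphi(\lambda)/\varphi(1)$. To remove this effect, we replace $x\circ y=0$ in (1.2) by

$$\frac{x_iy_i}{\sqrt{\kappa-(\kappa-1)y_i}}=0\qquad(i=1,\dots,n). \tag{6.1}$$

These constraints are smooth near $\mathbb R^n\times Y$ and leave the feasible set unchanged.

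**Theorem 6.1** *Suppose that $\delta_{2s}\le1/8$ and $b=Ax^*$ with $\|x^*\|_0\le s$. Then every limit point $(x,y)$ of ALM($Y$), applied with the constraints (6.1), is feasible and satisfies $x=x^*$. For Gaussian $A$, the assumption on $\delta_{2s}$ holds w.h.p. if $Cs\log(3n/s)\le p\le n/2$, where $C$ is an absolute constant.*

*Proof* Write $d_i:=\kappa-(\kappa-1)y_i\ge1$. As in Proposition 2.2(a), the limit point is stationary for

$$\tfrac12\|Ax-b\|^2+\tfrac12\sum_ix_i^2y_i^2/d_i$$

over $\mathbb R^n\times Y$. Thus $A^T(Ax-b)+w=0$ with $w_i=x_iy_i^2/d_i$. Moreover, there is a $c\ge0$ such that $c\,(e^Ty-n+s)=0$ and

$$x_i^2\,\frac{y_i(d_i+\kappa)}{d_i^2}\le c,\quad\text{with equality if }y_i<1.$$

If $c=0$, then $x\circ y=0$ and $Ax=b$. Since $\delta_{2s}<1$, this gives $x=x^*$.

Suppose that $c>0$. Then $0<y\le e$ and $e^Ty=n-s$. We verify the conditions of Theorem 3.1 with $m_0=s$. Put $h_i:=\kappa-(\kappa-1)y_i(1-y_i)\ge3\kappa/4$. A direct computation gives

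$$q_i=\frac{h_i}{d_i}\,x_i,\qquad z_i=\frac{(1-y_i)(\kappa+y_i)}{d_i}\,x_i.$$

Since $0\le y_i^2/d_i\le1$, we have $|z_i|\le|x_i|\le|q_i|$. Also, $\kappa+y_i\le3\kappa/2\le2h_i$. This proves (i).

Next, $y_i(d_i+\kappa)=2\kappa y_i-(\kappa-1)y_i^2\le\kappa+1$. Therefore

$$q_i^2=\frac{c\,h_i^2}{y_i(d_i+\kappa)}\ge\frac9{16}\,\frac{c\kappa^2}{\kappa+1}\qquad\text{if }y_i<1,$$

while, for all $i$,

$$\kappa^2w_i^2\le\frac{c\kappa^2y_i^3}{d_i+\kappa}\le\frac{c\kappa^2}{\kappa+1}\,y_i.$$

Thus (ii) and (iii) hold with $C_1/C_2=3/4$. Theorem 3.1 yields $\theta\ge3/16$, which contradicts $\theta\le\delta_{2s}\le1/8$.

The last assertion follows from Lemma 5.1(a). □

## 7 Final remarks

For Gaussian equations and $s\le n^{1/7}$, we located the threshold at which the augmented Lagrangian method for (1.2) loses its infeasible limit points, including the leading constant. The statement is global for ALM($Y$). For the algorithm of [13], it holds in a large ball or after scaling $b$ down, and some such restriction is necessary. Above the threshold, (1.1) has only one feasible point, so these results concern the ability of the method to find that point and are independent of the objective.

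The positive part of Theorem 5.2 holds for all $s=o(n)$. We have not proved the negative part for $s>n^{1/7}$ or for $p=O(s^2\log n)$. It also asserts only that failing runs exist, and it leaves open whether a particular initialization avoids the traps below $p^*$.
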